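# Confidence Intervals by Complementary Half-Samples for Survey Data with Nearest Neighbor Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators computed after nearest neighbor imputation (NNI) are in general not asymptotically linear, and the jackknife and the bootstrap can fail for them even when every replicate is re-imputed. We show that one replication scheme needs no correction: impute separately in a half-sample and in its complement, and compare the two halves with each other. We treat stratified multistage designs with independent first-stage draws, bounded cluster sizes and weights, and response probabilities bounded away from zero. Variances are assumed nondegenerate and, for means, the study variable is bounded. With no model for the data, $R$ half-sample contrasts are asymptotically independent and normal. Their mean square is exactly unbiased for the variance of the NNI mean whose donors come from the recipient's own half. Under density and Lipschitz conditions, the ordinary NNI mean has the same asymptotic variance. If nonresponse is also ignorable, Student intervals with $R$ degrees of freedom are asymptotically valid for the population mean and quantiles with up to three matching variables. They remain valid for any fixed number of variables under a smooth single-index model, when an asymptotically linear estimator of the index is refitted in each half and slightly perturbed.

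*Key words and phrases:* Balanced repeated replication, cluster sampling, hot deck, predictive mean matching, quantiles, variance estimation.

## 1. Introduction

Suppose that a survey observes a covariate vector $x$ for every sampled unit and a variable $y$ for the respondents only. Nearest neighbor imputation (NNI) gives each nonrespondent the $y$-value of the respondent closest in $x$. Survey agencies commonly obtain standard errors by replication, that is, by running the estimation program again on parts of the sample. It is natural to ask whether this can be done when the program includes NNI.

Earlier results suggest that it cannot. For random hot deck imputation, valid replication methods were developed by Rao and Shao (1992), Shao and Sitter (1996), Shao, Chen and Chen (1998), and Saigo, Shao and Sitter (2001). For NNI, Chen and Shao (2001) found that the jackknife underestimates the variance if imputed values are left alone and overestimates it if they are fully adjusted. They designed a partial adjustment. Abadie and Imbens (2008) showed that the bootstrap fails for the closely related matching estimators. The difficulty is that the number of times a donor is used remains random in the limit, so the estimator does not behave like a sum of independent terms.

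The available remedies use the particular form of the estimator. Shao and Wang (2008) justified confidence intervals for means and quantiles based on the partially adjusted jackknife, for a scalar covariate and a sample without clusters. Other variance estimators were given by Abadie and Imbens (2006) and by Kim, Fuller and Bell (2011). Otsu and Rai (2017) and Yang and Kim (2019, 2020) replicate pseudo-values that contain an estimated regression function. Of the generic methods, the bootstrap becomes valid when the number of neighbors diverges (Lin and Han (2024)), which changes the imputation. Subsampling (Politis and Romano (1994)) needs a vanishing subsample fraction, so it cannot represent every stratum in a design with two clusters per stratum.

The purpose of this paper is to show that a classical generic method is valid without modification. Divide the sample into two halves, each containing one cluster from every stratum. Run the whole procedure, imputation included, on each half. Let $D_r$ be half the difference between the two estimates from the $r$th division, and use the interval

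$$
\text{full-sample estimate}\ \pm\ t_{R,\alpha}\sqrt v,\qquad v=\frac1R\sum_{r=1}^R D_r^2, \tag{1}
$$

where $t_{R,\alpha}$ is the $1-\alpha/2$ quantile of Student's distribution $t_R$. The method requires no adjustment factor, regression estimate or density estimate.

The estimator $v$ is one of the classical variants of half-sample replication (McCarthy (1969)). These variants are asymptotically interchangeable for smooth functions of means (Krewski and Rao (1981)), and Shao and Wu (1992) treated half-sample replication for quantiles. Both arguments rest on linearization. The unbiasedness obtained from disjoint halves is familiar from the random group method, and was used in other problems by Nadeau and Bengio (2003) and Wang and Lindsay (2014). What we add is that repeated divisions of one sample give asymptotically independent contrasts with the right variance for NNI, where linearization is not available. The variants are then no longer interchangeable: the usual one, which compares a half-sample with the full sample, is inconsistent.

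Section 2 states the assumptions, which throughout include independent clusters of bounded size, bounded weights, and response probabilities bounded away from zero. Section 3 treats means of bounded variables, first with no model and then under smoothness conditions. The intervals cover the population mean when, in addition, nonresponse is ignorable and $x$ has at most three components. Section 4 gives the corresponding result for quantiles. Section 5 considers neighbors defined by an estimated linear combination of $x$, a possibility raised by Shao and Wang (2008), under a single-index model. Section 6 discusses the restrictions. The technical lemmas are proved in the Appendix.

## 2. Notation and Assumptions

There are $H$ strata. Stratum $h$ supplies two primary sampling units (PSUs), $Z_{h,+}$ and $Z_{h,-}$. A stratum with a larger even number of PSUs is divided into pairs, so an i.i.d. sample of size $2H$ is a special case. All distributions may depend on $H$, and limits are taken as $H\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $H$, and $\ell=\log^2H$.

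A PSU is a finite list of units. Unit $j$ has a covariate $x_j\in\mathbb R^p$, a weight $w_j\ge0$, a response indicator $a_j$, and a value $y_j$. It also carries a probability vector $\kappa_j=(\kappa_{j1},\dots,\kappa_{jk})$, which says how its $k$ nearest respondents are used. Ordinary NNI has $k=1$. A random coordinate vector $\kappa_j$ gives a random donor from the $k$ nearest, and $\kappa_{jl}=1/k$ gives fractional imputation. The integers $p$ and $k$ are fixed, and there is one imputation class. We call $\omega_j=(w_j,a_j,y_j,\kappa_j)$ the mark of the unit.

To break ties, each unit receives an independent uniform number $u_j\in[0,1]$. Candidate donors $j'$ for unit $j$ are ranked lexicographically by $(|x_{j'}-x_j|,|u_{j'}-u_j|)$. The same $u_j$ and $\kappa_j$ are used in all replicates.

Weights are scaled so that $\sum_hE\sum_{j\in Z_{h,+}}w_j=H$. The population distribution function and mean are

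$$
F(t)=\frac1H\sum_hE\sum_{j\in Z_{h,+}}w_j1\{y_j\le t\},\qquad \mu=\int y\,dF(y).
$$

For $U\subset\mathbb R^p$, let $H\nu(U)$ be the expected number of units of $Z_{1,+},\dots,Z_{H,+}$ with $x\in U$. Define $\nu_1$ in the same way for respondents.

**Assumption A.** The $2H$ PSUs are independent, and the two PSUs of each stratum have the same distribution. Each PSU has at most $m$ units, where $m$ is fixed. Also, $w_j\le C$ and $\nu\le C\nu_1$.

Dependence within PSUs and differences between strata are unrestricted. The last inequality holds if every unit responds with probability at least $c$. Assumption A allows sampling of PSUs with replacement from a fixed finite population, with later stages and response independent from draw to draw.

The next two assumptions concern a superpopulation. They are not used in Theorem 1. For measures, $\|\cdot\|$ is the total variation norm.

**Assumption B.** The covariates lie in a fixed compact convex set $\mathcal X$ with nonempty interior. In each PSU, the expected number of units in $dx$ is at most $C\,dx$, and the expected number of pairs of distinct units in $dx\times dx'$ is at most $C\,dx\,dx'$. The mean measure of the points $(x_j,\omega_j)$ of $Z_{1,+},\dots,Z_{H,+}$ is $H\lambda(x,d\omega)\,dx$, where, on $\mathcal X$,

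$$
\lambda_1(x):=\lambda(x,\{a=1\})\ge c,\qquad \|\lambda(x,\cdot)-\lambda(x',\cdot)\|\le C|x-x'|.
$$

**Assumption C.** Let $G_x$ be the distribution of $y$ given $a=1$ under $\lambda(x,\cdot)$. For every bounded $\varphi$,

$$
\int w(1-a)\varphi(y)\,\lambda(x,d\omega)=\int w(1-a)\,\lambda(x,d\omega)\int\varphi\,dG_x .
$$

Assumption C expresses ignorable nonresponse. It holds if the distribution of a unit's $y$ given its own $(x,w,a)$ depends only on $x$ and is the same for all units. Nothing is assumed conditionally on the other units of the PSU.

For $\varepsilon\in\{+,-\}^H$, the half-sample $\varepsilon$ consists of $Z_{1,\varepsilon_1},\dots,Z_{H,\varepsilon_H}$, and its complement is $-\varepsilon$. Let $S$ be a half-sample or the full sample, and let $s=1$ or $2$ be its number of PSUs per stratum. Define

$$
T_S(\varphi)=\sum_{j\in S}w_j\Big\{a_j\varphi(y_j)+(1-a_j)\sum_{l=1}^k\kappa_{jl}\,\varphi(y_{N_l(j)})\Big\}, \tag{2}
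$$

where $N_l(j)$ is the $l$th nearest respondent to $j$ within $S$. Imputed terms are set to zero if $S$ has fewer than $k$ respondents. The NNI mean of $S$ is $T_S(\varphi)/(sH)$ with $\varphi(y)=y$. We denote it by $\hat\mu$ for the full sample and by $\hat\mu_\varepsilon$ for a half-sample.

The sign vectors $\varepsilon^1,\dots,\varepsilon^R$ are generated independently of the data in one of two ways. In the first, all signs are independent and fair. In the second, they are $R$ distinct rows of a Hadamard matrix of order $N\ge H$, with distinct columns assigned to the strata at random. The case $R=N$ is balanced repeated replication.

## 3. Confidence Intervals for Means

We begin with facts that hold for every estimator. Let $f$ be a square integrable function of a half-sample, let $f_\varepsilon$ be its value on half-sample $\varepsilon$, and put $D_\varepsilon=(f_\varepsilon-f_{-\varepsilon})/2$. Let $2I_h$ be the mean squared change in $f$ when the PSU from stratum $h$ is replaced by an independent copy.

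**Lemma 1.** *Suppose that the PSUs are independent, and identically distributed within strata.*

*(i) For every $\varepsilon$, $ED_\varepsilon=0$ and $ED_\varepsilon^2=\operatorname{Var}(f)/2=\operatorname{Var}\{(f_\varepsilon+f_{-\varepsilon})/2\}$.*

*(ii) $D_\varepsilon$ is uncorrelated with every square integrable statistic that is unchanged when the two PSUs are interchanged in all strata at once.*

*(iii) For $r\ne r'$, $\ E\big|\operatorname{Cov}(D_{\varepsilon^r},D_{\varepsilon^{r'}}\mid\varepsilon^r,\varepsilon^{r'})\big|\le(\sum_hI_h^2)^{1/2}$.*

**Proof.** Part (i) holds because $f_\varepsilon$ and $f_{-\varepsilon}$ are i.i.d. The interchange in (ii) preserves the distribution of the data and changes the sign of $D_\varepsilon$.

For (iii), let $A$ be the set of strata on which the two sign vectors agree. Let $V(A)$ be the variance of the conditional expectation of $f$ given its PSUs from the strata in $A$. Expanding the covariance gives

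$$
\operatorname{Cov}(D_{\varepsilon^r},D_{\varepsilon^{r'}}\mid\varepsilon^r,\varepsilon^{r'})=\tfrac12\{V(A)-V(A^c)\}. \tag{3}
$$

In the Hoeffding decomposition of $f$, $V(A)$ is the total variance of the components indexed by subsets of $A$, and $I_h$ is the total variance of those whose index contains $h$. Changing the membership of $h$ in $A$ therefore changes (3) by at most $I_h$. For independent signs, (3) has mean zero, and its variance is at most $\sum_hI_h^2/4$ by the inequality of Efron and Stein (1981).

For Hadamard rows, $A$ is distributed as the intersection of $\{1,\dots,H\}$ with a uniformly random subset of $\{1,\dots,N\}$ of size $N/2$. Such a subset is obtained from one chosen by fair coins by adding or removing elements at random. By symmetry, each element is altered with probability at most $1/(2\sqrt N)$. The expected change in (3) is thus at most $\sum_hI_h/(2\sqrt N)\le(\sum_hI_h^2)^{1/2}/2$. ∎

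The cancellation in (3) applies to Hoeffding components of every order. This is why linearity will not be needed. To pass from uncorrelated contrasts to independent ones, we use a joint normal approximation.

**Lemma 2.** *Suppose that Assumption A holds. In each statistic $T_S(\varphi)$ below, $S$ is fixed, $|\varphi|\le C$, and neighbors are defined by $x$ or by a nonrandom linear combination of $x$.*

*(i) Replacing one PSU by an independent copy changes $T_S(\varphi)$ by at most $C\ell$ in $L^2$.*

*(ii) If the expected number of sampled respondents with $\varphi(y)\neq0$ is $n_\varphi$, then $\operatorname{Var}T_S(\varphi)\le C\ell^4n_\varphi+o(1)$.*

*(iii) Let $X$ be a vector of fixed length. Suppose that each component is either $H^{-1/2}\{T_S(\varphi)-ET_S(\varphi)\}$, or $H^{-1/2}$ times a sum over PSUs of bounded centered functions of the individual PSUs. Let $X^G$ be a centered normal vector with the same covariance matrix. For every three times continuously differentiable $K$ with bounded derivatives,*

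$$
|EK(X)-EK(X^G)|\le C\big(\|\nabla^2K\|_\infty+\|\nabla^3K\|_\infty\big)\,\ell^4H^{-1/2}.
$$

From now on, $D_r=(\hat\mu_{\varepsilon^r}-\hat\mu_{-\varepsilon^r})/2$ and $v$ is given by (1). Fix a sign vector $\varepsilon^0$ and put

$$
\tilde\mu=(\hat\mu_{\varepsilon^0}+\hat\mu_{-\varepsilon^0})/2,\qquad\sigma^2=\operatorname{Var}(\tilde\mu).
$$

Thus $\tilde\mu$ is the mean of a single imputed file containing the whole sample, in which each donor belongs to the same half as its recipient. The first theorem requires no model, density or smoothness.

**Theorem 1.** *Suppose that Assumption A holds, $|y|\le C$, and $H\sigma^2\ge c$. Then*

*(i) $Ev=\sigma^2$;*

*(ii) for fixed $R$, $\ (\tilde\mu-E\tilde\mu,D_1,\dots,D_R)/\sigma$ converges in distribution to a standard normal vector;*

*(iii) $v/\sigma^2\to_p1$ if $R\to\infty$;*

*(iv) $P(|\tilde\mu-E\tilde\mu|\le t_{R,\alpha}\sqrt v)\to1-\alpha$ for every sequence $R=R_H\ge1$.*

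**Proof.** Part (i) is Lemma 1(i). By Lemma 2(i), $I_h\le C\ell^2/H^2$, so $(\sum_hI_h^2)^{1/2}=o(\sigma^2)$. By Lemma 1, the covariance matrix of the vector in (ii), given the signs, tends in probability to the identity. The bound in Lemma 2(iii) is uniform in the signs, and (ii) follows.

For (iii), we use a device that goes back to Hoeffding (1952). The pairs $(D_r,D_{r'})/\sigma$ with $r\neq r'$ all have the same distribution, which tends to that of two independent standard normal variables. By Chebyshev's inequality, for each $M$,

$$
\frac1R\sum_r\min(D_r^2/\sigma^2,M)\to_pE\min(\chi_1^2,M).
$$

Since $ED_r^2=\sigma^2$, the expectation of the part removed by truncation tends to $1-E\min(\chi_1^2,M)$. Letting $M\to\infty$ proves (iii).

Every subsequence has a further subsequence along which $R$ is constant or diverges. Hence (iv) follows from (ii) and (iii). ∎

For the ordinary estimator $\hat\mu$, we must also show that halving the sample doubles the variance, including the variance of the nonlinear part. The reason is that, near a given unit, a half-sample looks like a dilated copy of the full sample, and dilation does not change who is whose neighbor.

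For use in Section 5, we state this for matching on $\theta x$ in two cases. In Case I, $\theta=\theta_0$ is the identity matrix. In Case II, $p\ge2$, $\theta=(1,\beta^T)$, and $|\theta-\theta_0|\le H^{-1/3}$ for a fixed $\theta_0=(1,\beta_0^T)$. We index the PSUs by a single letter $i$.

**Lemma 3.** *Suppose that Assumptions A–B hold and $|\varphi|\le C$. In either case there are a bounded function $\Psi$ of a PSU and a bounded number $V_M$, not depending on $S$ or $\theta$, such that*

$$
T_S(\varphi)-ET_S(\varphi)=\sum_{i\in S}\{\Psi(Z_i)-E\Psi(Z_i)\}+W_{S,\theta}+e_{S,\theta}. \tag{4}
$$

*Here $W_{S,\theta}$ is centered and uncorrelated with every function of a single PSU, $\operatorname{Var}(W_{S,\theta})=sHV_M+o(H)$, and $Ee_{S,\theta}^2=o(H)$, uniformly in $\theta$.*

**Lemma 4.** *Under Assumptions A–C, in Case I and uniformly over $|\varphi|\le C$,*

$$
\frac{ET_S(\varphi)}{sH}-\int\varphi\,dF=O\big\{\ell^2(\ell/H)^{2/p}+\ell^2/H\big\}.
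$$

For independent units, bias of order $H^{-2/p}$ is known from Abadie and Imbens (2006) and Viel, Truquet and Yamane (2025).

**Theorem 2.** *Suppose that the conditions of Theorem 1 and Assumption B hold.*

*(i) For every $p$, $\operatorname{Var}(\hat\mu)/\sigma^2\to1$, and parts (ii) and (iv) of Theorem 1 hold with $\hat\mu$ in place of $\tilde\mu$. In particular, $v/\operatorname{Var}(\hat\mu)\to_p1$ if $R\to\infty$.*

*(ii) If Assumption C also holds and $p\le3$, then, for every sequence $R\ge1$,*

$$
P\big(\hat\mu-t_{R,\alpha}\sqrt v\le\mu\le\hat\mu+t_{R,\alpha}\sqrt v\big)\to1-\alpha .
$$

**Proof.** By Lemma 3, the NNI mean of $S$ has variance

$$
\frac1{sH}\Big\{\frac1H\sum_h\operatorname{Var}\Psi(Z_{h,+})+V_M+o(1)\Big\}.
$$

This equals $2\sigma^2$ when $s=1$ and $\operatorname{Var}(\hat\mu)$ when $s=2$, which gives the variance ratio. By Lemma 1(ii), $\hat\mu$ is uncorrelated with each $D_r$ given the signs. The proof of Theorem 1 therefore applies to $\hat\mu$. For $p\le3$, Lemma 4 gives $E\hat\mu-\mu=o(H^{-1/2})$. ∎

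It matters that the two halves are compared with each other. The usual half-sample variance estimator is $v^\circ=R^{-1}\sum_r(\hat\mu_{\varepsilon^r}-\hat\mu)^2$.

**Proposition 1.** *Take $n=2H$ i.i.d. units with equal weights and $k=1$. Let $x$, $a$ and $y$ be independent, with $x$ uniform on $[0,1]$, $P(a=1)=\pi\in(0,1)$, and $y$ bounded with variance one. Then*

$$
\frac{Ev^\circ}{\operatorname{Var}(\hat\mu)}\to\frac{4-2\pi^2}{3-\pi^2}>1,
$$

*and $v^\circ$ is not consistent for any choice of $R$.*

**Proof.** By Lemma 1, $Ev^\circ=\sigma^2+E(\tilde\mu-\hat\mu)^2$. Let $d$ and $d'$ be the numbers of recipients of a typical respondent in the full sample and in its own half. Up to negligible terms, $n\operatorname{Var}(\hat\mu)=\pi E(1+d)^2$ and $nE(\tilde\mu-\hat\mu)^2=\pi E(d'-d)^2$.

By the Poisson approximation in the proof of Lemma 3, the limits can be computed with respondents forming a Poisson process of rate 1 and nonrespondents one of rate $\rho=(1-\pi)/\pi$. Each point is assigned to a half by a fair coin. Let $L$ and $L'$ be the lengths of the intervals served by the respondent in the full sample and in its half.

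On each side, the gap to the next respondent has mean 1 and variance 1. The further distance to the next respondent of the same half is independent of that gap, with mean 1 and variance 3. Hence $EL=1$, $EL^2=3/2$, $EL'=2$ and $E(L'-2L)^2=2$.

Given the respondents, $d$ is Poisson with mean $\rho L$, and $d'-d$ is a difference of independent Poisson variables with means $\rho(L'-L)/2$ and $\rho L/2$. Therefore

$$
n\operatorname{Var}(\hat\mu)\to\pi\Big(1+3\rho+\frac{3\rho^2}2\Big)=\frac{3-\pi^2}{2\pi},\qquad nE(\tilde\mu-\hat\mu)^2\to\pi\Big(\rho+\frac{\rho^2}2\Big)=\frac{1-\pi^2}{2\pi}.
$$

With Theorem 2(i), this gives the stated limit. By Lemma 2(iii), $\sqrt n(\hat\mu_\varepsilon-\hat\mu)$ has a normal limit, and its second moment converges to that of the limit. Thus $nv^\circ$ is uniformly integrable, and consistency would force the ratio to tend to one. ∎

## 4. Confidence Intervals for Quantiles

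Fix $q\in(0,1)$ and let $\xi=F^{-1}(q)$. The NNI quantile of a sample $S$ is

$$
\hat\xi_S=\inf\{t:\ T_S(1\{\cdot\le t\})\ge q\,T_S(1)\}.
$$

Write $\hat\xi$ for the full-sample value. Let $v_\xi$ be given by (1) with the contrasts $(\hat\xi_{\varepsilon^r}-\hat\xi_{-\varepsilon^r})/2$. The same imputed half-samples thus serve for the mean and for every quantile. Put $\varphi_t(y)=1\{y\le\xi+t/\sqrt H\}-q$. The variable $y$ need not be bounded in this section.

**Theorem 3.** *Suppose that Assumptions A–C hold and $p\le3$. On $[\xi-c,\xi+c]$, suppose that the $G_x$ have densities bounded by $C$, and that $F$ has a $C$-Lipschitz density with values in $[c,C]$. Then, for the full sample and for each half-sample,*

$$
\hat\xi_S-\xi=-\frac{T_S(\varphi_0)}{sHF'(\xi)}+o_p(H^{-1/2}). \tag{5}
$$

*If also $\operatorname{Var}T_S(\varphi_0)\ge cH$, then, for every fixed $R$, $(\hat\xi-\xi)/\sqrt{v_\xi}\to_dt_R$. Hence the interval (1) covers $\xi$ with probability tending to $1-\alpha$.*

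**Proof.** Let $Y(t)=T_S(\varphi_t)/(s\sqrt H)$. By Lemmas 3 and 4, $Y(0)=O_p(1)$. For fixed $t$, Lemma 4 shows that $Y(t)-Y(0)$ has mean $F'(\xi)t+o(1)$. Lemma 2(ii) gives

$$
\operatorname{Var}\{Y(t)-Y(0)\}=O(\ell^4H^{-1/2}). \tag{6}
$$

Thus $Y(t)=Y(0)+F'(\xi)t+o_p(1)$. With probability tending to one, $T_S(1)>0$, and then $\sqrt H(\hat\xi_S-\xi)\le t$ if and only if $Y(t)\ge0$. Applying this on a fine finite grid of values of $t$ gives (5), as in Ghosh (1971).

The conclusion of Theorem 2 applies to the bounded variable $\varphi_0(y)$, whose population mean is zero. Combining its joint normal limit with (5) for the $2R+1$ samples proves the last assertion. ∎

## 5. Neighbors Defined by an Estimated Linear Combination

When $p\ge4$, Lemma 4 no longer makes the bias negligible. A common response is to match on a fitted linear combination of $x$, as in predictive mean matching. Fitting changes the variance (Abadie and Imbens (2016), Yang and Kim (2020)). We show that (1) accounts for this when the fit is repeated in each half.

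**Assumption D.** We have $p\ge2$, and $G_x$ has distribution function $G(\cdot\mid\theta_0x)$ for a fixed $\theta_0=(1,\beta_0^T)$. For the full sample and the half-samples, the estimator $\hat\beta_S$ computed from $S$ satisfies

$$
\sqrt H(\hat\beta_S-\beta_0)=L_S+o_p(1/\log H),\qquad L_S=\frac1{s\sqrt H}\sum_{i\in S}\chi_i(Z_i).
$$

The functions $\chi_i$ are uniformly bounded, centered, and the same for the two PSUs of a stratum.

The expansion holds for smooth functions of weighted means of bounded variables, such as ratios of least squares coefficients in a correct linear model.

Each sample $S$ is imputed by matching on $(1,\beta_S^{*T})x$, where

$$
\beta_S^*=\hat\beta_S+\frac{\zeta_S}{\sqrt H\log H} \tag{7}
$$

and the $\zeta_S$ are independent standard normal vectors. The perturbation is of smaller order than the sampling error. It plays the role of the discretization used by Abadie and Imbens (2016).

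**Lemma 5.** *Suppose that Assumptions A–D hold and $|\varphi|\le C$, and consider Case II.*

*(i) If $g_0(t)=\int\varphi(y)\,G(dy\mid t)$ has a uniformly bounded and uniformly Lipschitz derivative, then, uniformly for $|\beta-\beta_0|\le C/\sqrt H$,*

$$
\frac{ET_S(\varphi)}{sH}-\int\varphi\,dF=B(\varphi)^T(\beta-\beta_0)+o(H^{-1/2}).
$$

*The vector $B(\varphi)$ is linear in $\varphi$, does not depend on $S$, and satisfies $|B(\varphi)|\le C\|g_0'\|_\infty$.*

*(ii) Uniformly over $S$, $S'$ and $|\theta-\theta'|\ge H^{-3/4}$, $\ \operatorname{Cov}(W_{S,\theta},W_{S',\theta'})=o(H)$.*

With $\Psi$ and $V_M$ from Lemma 3, define

$$
V_*(\varphi)=\frac1{2H}\sum_{i=1}^{2H}\operatorname{Var}\{\Psi(Z_i)+B(\varphi)^T\chi_i(Z_i)\}+V_M .
$$

**Theorem 4.** *Suppose that Assumptions A–D hold, $R$ is fixed, and the full sample and all half-samples are imputed using (7).*

*(i) Suppose that $|y|\le C$, and that $\varphi(y)=y$ satisfies the condition of Lemma 5(i) and $V_*(\varphi)\ge c$. Then $(\hat\mu-\mu)/\sqrt v\to_dt_R$.*

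*(ii) Suppose that the density conditions of Theorem 3 hold, $V_*(\varphi_0)\ge c$, and $\partial G(y\mid t)/\partial t$ is uniformly bounded and uniformly Lipschitz in $(y,t)$ for $|y-\xi|\le c$. Then $(\hat\xi-\xi)/\sqrt{v_\xi}\to_dt_R$.*

**Proof.** Condition on the signs, and let $S$ range over the $2R+1$ samples. Put $b_S^*=\sqrt H(\beta_S^*-\beta_0)$. By Assumption D, replacing $b_S^*$ by $L_S+\zeta_S/\log H$ changes the joint distribution of the data and $b^*=(b_S^*)$ by $o(1)$ in total variation. We make this replacement. Then $b^*$ is tight. Given the data, it has density $\phi_H(b-L)$, where $L=(L_S)$ and $\phi_H$ is the density of independent $N(0,1/\log^2H)$ coordinates.

For nonrandom $b=(b_S)$, let $X(b)$ have components $\{T_S(\varphi)-ET_S(\varphi)\}/(s\sqrt H)$, computed at $\beta_0+b_S/\sqrt H$. Let $U$ have components $(s\sqrt H)^{-1}\sum_{i\in S}\{\Psi(Z_i)-E\Psi(Z_i)\}$. For smooth $K$ with compact support,

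$$
EK(X(b^*),b^*)=\int E\{K(X(b),b)\,\phi_H(b-L)\}\,db. \tag{8}
$$

The integral is over a bounded set, and the derivatives of $\phi_H$ up to order three are bounded by a power of $\log H$. By Lemma 2(iii), we may replace $(X(b),U,L)$ in (8) by its normal counterpart $(X^G(b),U^G,L^G)$, with error $o(1)$.

Write $(U^G,L^G)$ as a linear function of a standard normal vector $N_0$ of minimal dimension. This representation does not involve $b$. By (4), regression on $N_0$ gives

$$
X^G(b)=U^G+A(b)N_0+N(b),
$$

where $N(b)$ is independent of $N_0$ and the matrices $A(b)$ tend to zero uniformly.

By Lemmas 3 and 5(ii), $N(b)$ has covariance matrix $\operatorname{diag}(V_M/s)+o(1)$, uniformly over those $b$ whose components $b_S$ are at least $H^{-1/4}$ apart. The remaining $b$ form a set of volume $O(H^{-1/4})$ and contribute $o(1)$ to (8). Since $\phi_H$ integrates to one and concentrates at zero,

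$$
EK(X(b^*),b^*)=EK(U^G+N,L^G)+o(1), \tag{9}
$$

where the components $N_S\sim N(0,V_M/s)$ are independent of each other and of $(U^G,L^G)$.

By Lemma 5(i), $\sqrt H\{T_S(\varphi)/(sH)-\int\varphi\,dF\}$, computed at $\beta_S^*$, equals $X_S(b^*)+B^Tb_S^*+o_p(1)$. By (9), these quantities are asymptotically distributed as the normal variables $U_S^G+B^TL_S^G+N_S$, whose variances are $V_*/s$. Lemma 1, applied to the linear statistic $U_S+B^TL_S$, shows that the full-sample component and the $R$ contrasts have covariance matrix $V_*/2$ times the identity, up to $o_p(1)$. This proves (i).

For (ii), it remains to verify (5) at the random coefficient. For fixed $t$ and nonrandom bounded $b$, Lemma 5(i) gives $E\{Y(t)-Y(0)\}=F'(\xi)t+o(1)$, because $B(\varphi_t)-B(\varphi_0)\to0$. By (6), a fixed deviation from this mean has probability $O(\ell^4H^{-1/2})$, uniformly in $b$. The vector $b^*$ is tight, and its conditional density is bounded by a power of $\log H$. Hence the deviation at $b^*$ also has probability tending to zero. The proof of Theorem 3 now applies, with the joint limit just obtained for $\varphi=\varphi_0$. ∎

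## 6. Discussion

The argument has three parts. Symmetry makes the contrasts nearly uncorrelated, for any estimator in which no stratum is too influential. The local nature of NNI makes them jointly normal. Invariance under dilation identifies their variance with that of the full-sample estimator. The first two parts use only that each term of (2) is a bounded function of a unit and its $k$ nearest respondents, so Theorem 1 holds for every imputation rule of that form.

Several restrictions remain. First-stage draws are independent, so there is no finite population correction. Cluster sizes are bounded. Theorems 1 and 2(i) give intervals for the expectation of the estimator, because a contrast between two halves cannot reveal a bias that they share. Coverage of the population parameter is proved under ignorable nonresponse, either for $p\le3$ or under the single-index model with the perturbation (7). Theorems 3 and 4 keep $R$ fixed. We have not studied finite-sample performance by simulation.

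## Appendix

### A.1. Preliminaries

Let $Z=(Z_1,\dots,Z_{2H})$, and let $Z'$ and $Z''$ be independent copies. Let $Z^A$ be $Z$ with the coordinates in $A$ taken from $Z'$. For $i\notin A$, put $\Delta_if(Z^A)=f(Z^A)-f(Z^{A\cup\{i\}})$, and write $[i]=\{1,\dots,i\}$. For square integrable $f$ and $g$,

$$
\operatorname{Cov}(f,g)=\frac12\sum_iE\{\Delta_if(Z)\,\Delta_ig(Z^{[i-1]})\}. \tag{A.1}
$$

To see this, telescope $E[f(Z)\{g(Z)-g(Z')\}]$, and average the $i$th term with its version in which $Z_i$ and $Z_i'$ are interchanged. The use of such identities for normal approximation is due to Chatterjee (2008).

Write $z=(x,u)$, let $\bar\nu$ be the product of $\nu$ and the uniform distribution, and put $\eta=\ell/H$. Let $\mathcal B(z)$ be the set of points closest to $z$, in the lexicographic order of Section 2, that has $\bar\nu$-mass $\eta$. The tie-breaking variable ensures that such a set exists. For every $z'$,

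$$
\bar\nu\{z:z'\in\mathcal B(z)\}\le C\eta. \tag{A.2}
$$

This follows from the cone argument of Stone (1977). Cover $\{x\neq x'\}$ by finitely many cones with vertex $x'$ and angular diameter less than $\pi/3$. If $x$ and $\tilde x$ lie in one cone and $|\tilde x-x'|\le|x-x'|$, then $|\tilde x-x|<|x'-x|$. Hence $z'\in\mathcal B(z)$ implies $\tilde z\in\mathcal B(z)$. The part of the set in (A.2) within one cone is therefore an increasing union of sets of mass at most $\eta$. The same reasoning applies to $\{x=x',u\ge u'\}$ and $\{x=x',u<u'\}$.

A configuration is obtained from the full sample or a half-sample by choosing, for each of its PSUs, one of the three copies. Each expectation below involves at most polynomially many configurations, chosen independently of the data. Let $\Omega$ be the set of all units in $Z$, $Z'$ and $Z''$. The *good event* is that, for every $z\in\Omega$,

(a) $\mathcal B(z)$ contains at most $C\ell$ units of $\Omega$;

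(b) $z$ lies in at most $C\ell$ of the sets $\mathcal B(\tilde z)$, $\tilde z\in\Omega$;

(c) $\mathcal B(z)$ contains at least $k+3m$ respondents of each configuration considered.

Condition on the PSU containing $z$. Apart from that PSU, each count is a sum of independent variables bounded by $m$. The means in (a) and (b) are $O(\ell)$, by (A.2). The mean in (c) is at least $c\ell$, since $\nu\le C\nu_1$. Chernoff's bound shows that the good event fails with probability at most $e^{-c\ell}$ for large $H$. Since $|T_S(\varphi)|\le CH$, its complement contributes less than any power of $1/H$ to the moments below, and we ignore it.

On the good event, the term of unit $j$ in (2) depends only on the units in $\mathcal B(z_j)$, even after two PSUs are removed. Call indices $i$ and $i'$ *linked* if some $\mathcal B(z)$, $z\in\Omega$, contains a unit from a copy of PSU $i$ and a unit from a copy of PSU $i'$. Then:

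**(L1)** inserting, removing or replacing one PSU changes $T_S(\varphi)$ by at most $C\ell$;

**(L2)** each index is linked to at most $C\ell^2$ indices, and if $i'\ne i$ is not linked to $i$, replacing PSU $i'$ does not change $\Delta_iT_S(\varphi)$.

The same statements hold when $x$ is replaced by a linear combination of $x$.

### A.2. Proof of Lemma 2

Part (i) is (L1). If $\Delta_iT_S(\varphi)\ne0$, then $i$ is linked to an index some copy of which contains a respondent with $\varphi(y)\ne0$. By (L2), the expected number of such $i$ is at most $C\ell^2n_\varphi$. The Efron–Stein inequality and (L1) give (ii).

For (iii), define the random matrix

$$
\Gamma=\frac12\sum_i\Delta_iX(Z)\,\{\Delta_iX(Z^{[i-1]})\}^T.
$$

By (A.1), $E\Gamma=\operatorname{Cov}(X)$. By (L1) and (L2), replacing one coordinate of $Z$ or $Z'$ by that of $Z''$ changes at most $C\ell^2$ summands, each by at most $C\ell^2/H$. The Efron–Stein inequality gives $E|\Gamma-E\Gamma|\le C\ell^4H^{-1/2}$.

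Take $X^G$ independent of everything else, and put $X_t=\sqrt t\,X+\sqrt{1-t}\,X^G$. Then

$$
\frac d{dt}EK(X_t)=\frac{E\{\nabla K(X_t)^TX\}}{2\sqrt t}-\frac{E\{\nabla K(X_t)^TX^G\}}{2\sqrt{1-t}}.
$$

Apply (A.1), conditionally on $X^G$, to the first term, and use

$$
\Delta_i\nabla K(X_t)=\sqrt t\,\nabla^2K(X_t)\,\Delta_iX+O\big(t\|\nabla^3K\|_\infty|\Delta_iX|^2\big).
$$

Apply Gaussian integration by parts to the second term. The result is

$$
\frac d{dt}EK(X_t)=\frac12E\operatorname{tr}\{\nabla^2K(X_t)(\Gamma-E\Gamma)\}+O\big(\|\nabla^3K\|_\infty\,\ell^3H^{-1/2}\big).
$$

Integration over $0<t<1$ proves (iii). ∎

### A.3. Proof of Lemma 3

We compare the sample locally with a homogeneous Poisson process, in the manner of Penrose and Yukich (2001). Let $d=p$ in Case I and $d=1$ in Case II. Let $\lambda_\theta(t,d\omega)\,dt$ be the image of $\lambda(x,d\omega)\,dx$ under $t=\theta x$. Put $\delta=H^{-1/(4p)}$, and call $x$ *regular* if $\theta_0x$ is at distance at least $\delta$ from the boundary of $\theta_0\mathcal X$.

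*Step 1: local homogeneity.* For regular $x$, define $r(x)$ by $r(x)^d\|\lambda_{\theta_0}(\theta_0x,\cdot)\|=\eta$. We claim that $r(x)=o(\delta)$ and

$$
\|\lambda_\theta(t,\cdot)-\lambda_{\theta_0}(\theta_0x,\cdot)\|\le H^{-c}\,\|\lambda_{\theta_0}(\theta_0x,\cdot)\|\quad\text{for }|t-\theta x|\le r(x). \tag{A.3}
$$

In Case I, this is immediate from Assumption B.

In Case II, write $x=(x_1,x_-)$. Then $\lambda_\theta(t,\cdot)$ is the integral of $\lambda((t-\beta^Tx_-,x_-),\cdot)$ over the convex section $Q(\theta,t)=\{x_-:(t-\beta^Tx_-,x_-)\in\mathcal X\}$. Suppose that $t$ is at least $\delta/2$ from the ends of $\theta\mathcal X$. By convexity, $\mathcal X$ contains a ball of radius $c\delta$ centered at a point $x^0$ with $\theta x^0=t$. Thus the section has volume at least $c\delta^{p-1}$, and $r(x)\le H^{-1/2}$ for large $H$.

Contract the section toward $x^0$ by the factor $1-CH^{-1/3}/\delta$. The contracted points remain in $\mathcal X$ when their first coordinate moves by $O(H^{-1/3})$. This applies to either of the two sections in (A.3), so their symmetric difference has relative volume $O(H^{-1/3}/\delta)$. The Lipschitz condition now gives (A.3). The same bound holds for the joint measures of $(x_-,\omega)$ on the two sections.

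*Step 2: the limiting quantities.* Let $\Pi_x$ be a Poisson process of marked points in $\mathbb R^d$ with intensity $\lambda_{\theta_0}(\theta_0x,d\omega)\,dt$. For $0\le\tau\le1$, form $\Pi_x^\tau$ by deleting each point with probability $\tau$ and adding an independent Poisson process with $\tau$ times that intensity. Let $J(\omega,\Pi)$ be the total change in the terms of (2) when a unit with mark $\omega$ is inserted at the origin of $\Pi$.

Neighbor ranks are invariant under dilation. Hence the joint distribution of $J(\omega,\Pi_x)$ and $J(\omega,\Pi_x^\tau)$ is unchanged when the intensity is multiplied by a constant, in particular by $sH$.

In each of the cones used for (A.2), an affected nonrespondent must be closer to the origin than the $k$th respondent in that cone. The proportion of respondents is bounded below, so $J$ has uniformly bounded moments of every order. Define

$$
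\Psi(Z_i)=\sum_{j\in Z_i}E_\Pi J(\omega_j,\Pi_{x_j}),\qquad
\gamma(Z_i)=\sum_{j\in Z_i}\int_0^1\operatorname{Cov}_\Pi\{J(\omega_j,\Pi_{x_j}),J(\omega_j,\Pi_{x_j}^\tau)\}\,d\tau,
$$

where the subscript $\Pi$ means that the unit is held fixed. Each covariance is nonnegative, because the two processes are conditionally i.i.d. given their common points. Put $V_M=H^{-1}\sum_hE\gamma(Z_{h,+})$.

*Step 3: coupling.* Write $T=T_S(\varphi)$. Order the indices by independent uniform times, and average (A.1) over the order. This gives

$$
\operatorname{Var}(T)=\sum_{i\in S}\int_0^1\frac12E\{\Delta_iT(Z)\,\Delta_iT(Z^{A_\tau})\}\,d\tau, \tag{A.4}
$$

where $A_\tau$ contains each index other than $i$ independently with probability $\tau$.

Fix $i$ and $\tau$, and condition on $Z_i$ and $Z_i'$. By Assumption B, with probability $1-O(\delta)$, all their units are regular and have values of $\theta x$ at least $\delta$ apart. Suppose that this is so. The windows $\{x:|\theta x-\theta x_j|\le r(x_j)\}$ around these units are then disjoint, and their union has volume $O(\eta)$ in $\mathcal X$.

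For $i'\in S$ other than $i$, label the units of $Z_{i'}$ "common" if $i'\notin A_\tau$. If $i'\in A_\tau$, label the units of $Z_{i'}$ "old" and those of $Z_{i'}'$ "new". Different indices contribute independently. For each index, the expected number of points in the windows is $O(\eta)$, and the expected number of pairs of points there is $O(\eta^2)$. Its contribution is therefore within $O(\eta^2)$, in total variation, of a Poisson process with the same mean measure.

Sum over the indices, restore the $O(\eta)$ mean measure of index $i$, and apply (A.3). The labeled points $(\theta x,\omega)$ in the windows can then be coupled with independent homogeneous Poisson processes, one for each window, with failure probability

$$
O(H\eta^2+\eta+\ell H^{-c}).
$$

In window $j$, the common, old and new points have intensities $sH(1-\tau)$, $sH\tau$ and $sH\tau$ times $\lambda_{\theta_0}(\theta_0x_j,d\omega)\,dt$.

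Consider the common and old points, or the common and new points. Except with probability $e^{-c\ell}$, every ball in $\mathbb R^d$ of radius $r(x_j)/8$ inside window $j$ contains $k$ respondents. On this event, inserting unit $j$ affects only recipients within $r(x_j)/2$ of it. Their donors, and those of unit $j$, lie in the window. Thus the change caused by inserting $Z_i$ or $Z_i'$ is a sum of changes computed separately in the windows. The same holds for the Poisson processes extended to all of $\mathbb R^d$.

Consequently, outside an event of probability $O(H^{-c})$, the changes caused by inserting $Z_i$ into the two backgrounds equal

$$
\sum_{j\in Z_i}J(\omega_j,\Pi_{x_j})\quad\text{and}\quad\sum_{j\in Z_i}J(\omega_j,\Pi_{x_j}^\tau),
$$

and likewise for $Z_i'$. The pairs of processes attached to different units are independent. By (L1), the moment bounds of Step 2 and the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to all first and second moments.

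*Step 4: conclusion.* The $i$th term of (A.4) is now

$$
\tfrac12E\{\Psi(Z_i)-\Psi(Z_i')\}^2+\tfrac12E\{\gamma(Z_i)+\gamma(Z_i')\}+o(1)=\operatorname{Var}\Psi(Z_i)+E\gamma(Z_i)+o(1).
$$

The total without PSU $i$ is independent of $Z_i$. The coupling therefore also gives

$$
E(T\mid Z_i)-ET=\Psi(Z_i)-E\Psi(Z_i)+o(1)\quad\text{in }L^2.
$$

Both statements are uniform in $i$ and $\theta$. Let $W_{S,\theta}=T-ET-\sum_i\{E(T\mid Z_i)-ET\}$. It is orthogonal to all functions of a single PSU, and its variance is $\sum_{i\in S}E\gamma(Z_i)+o(H)=sHV_M+o(H)$. The remainder in (4) is a sum of independent centered terms, each of variance $o(1)$. ∎

### A.4. Proof of Lemma 4

The first step applies in both cases. Let

$$
g(x)=\int\varphi\,dG_x,\qquad M_l(x)=\int w(1-a)\kappa_l\,\lambda(x,d\omega).
$$

These functions are bounded and Lipschitz by Assumption B. Let $X_l(x)$ be the $l$th nearest point to $x$, in the matching distance, of a Poisson process on $\mathcal X$ with intensity $sH\lambda_1$. Set $X_l(x)=x$ if there is no such point.

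In any PSU, the expected number of units $j$ having another unit of that PSU in $\mathcal B(z_j)$ is $O(\eta)$. Given the PSU of $j$, the units of the other PSUs in $\mathcal B(z_j)$ are within $O(H\eta^2)$, in total variation, of a Poisson process with intensity $sH\lambda$, as in Step 3. In that process, a respondent at $x'$ has a $y$-value with distribution $G_{x'}$. With Assumption C, this gives

$$
\frac{ET_S(\varphi)}{sH}-\int\varphi\,dF=\sum_{l=1}^k\int M_l(x)\,E\{g(X_l(x))-g(x)\}\,dx+O(\ell^2/H). \tag{A.5}
$$

In Case I, $X_l(x)$ has density

$$
\varrho_l(x,x')=sH\lambda_1(x')\,P_{l-1}\Big(sH\int_{|z-x|<|x'-x|}\lambda_1(z)\,dz\Big),\qquad P_j(t)=\frac{e^{-t}t^j}{j!}.
$$

Put $r=C\eta^{1/p}$. Pairs with $|x-x'|>r$ contribute $O(e^{-c\ell})$ to (A.5). Pairs with $|x-x'|\le r$ and a member within $r$ of the boundary contribute $O(r^2)$. The remaining pairs form a symmetric set, and their contribution is

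$$
\frac12\iint\{M_l(x)\varrho_l(x,x')-M_l(x')\varrho_l(x',x)\}\{g(x')-g(x)\}\,dx\,dx'.
$$

The two arguments of $P_{l-1}$ differ by $O(Hr^{p+1})=O(\ell r)$, so the first factor is $O(H\ell r)$. The second factor is $O(r)$, and the set has volume $O(\ell/H)$. The integral is therefore $O(\ell^2r^2)$. ∎

### A.5. Proof of Lemma 5

Let $F_\theta(t)=\nu\{x:\theta x\le t\}$. Call $x$ and $x'$ *$\theta$-close* if $|F_\theta(\theta x)-F_\theta(\theta x')|\le\eta$. Any two points of one set $\mathcal B(z)$ are $\theta$-close.

(i) In (A.5), $g(x)=g_0(\theta_0x)$. Write $X=X_l(x)$. The mean value theorem gives

$$
g(X)-g(x)=g_0'(\theta_0x)\,(\beta-\beta_0)^T(x_--X_-)+O\big(|\theta(X-x)|+|\beta-\beta_0|^2\big).
$$

Except with probability $e^{-c\ell}$, $X$ is $\theta$-close to $x$. Then $|\theta(X-x)|$ is at most

$$
F_\theta^{-1}(F_\theta(\theta x)+\eta)-F_\theta^{-1}(F_\theta(\theta x)-\eta),
$$

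where the inverse is extended by the endpoints of $\theta\mathcal X$. The $\nu$-integral of this difference is $O(\eta)$.

Let $\bar x_-(t)$ be the mean of $x_-$ under $\nu_1$ given $\theta_0x=t$. For regular $x$, the last statement of Step 1 gives $EX_-=\bar x_-(\theta_0x)+o(1)$ uniformly. The other values of $x$ have volume $o(1)$. This proves (i), with

$$
B(\varphi)=\sum_l\int M_l(x)\,g_0'(\theta_0x)\{x_--\bar x_-(\theta_0x)\}\,dx .
$$

(ii) Let $T$ and $\tilde T$ be the totals for $(S,\theta)$ and $(S',\theta')$. Put $e_i(A)=\frac12E\{\Delta_iT(Z)\Delta_i\tilde T(Z^A)\}$. When $A$ contains all indices other than $i$, $e_i(A)=\operatorname{Cov}\{E(T\mid Z_i),E(\tilde T\mid Z_i)\}$. For $i'\notin A\cup\{i\}$, interchanging $Z_{i'}$ and $Z_{i'}'$ shows that

$$
e_i(A)-e_i(A\cup\{i'\})=\tfrac14E\{\Delta_{i'}\Delta_iT(Z)\,\Delta_{i'}\Delta_i\tilde T(Z^A)\}.
$$

Telescoping, and using (A.1), (L1) and (L2), we obtain

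$$
|\operatorname{Cov}(W_{S,\theta},W_{S',\theta'})|\le C\ell^2\sum_{i<i'}P(i\text{ and }i'\text{ are linked under both }\theta\text{ and }\theta')+o(1). \tag{A.6}
$$

The event requires a $\theta$-close pair of units and a $\theta'$-close pair, each joining a copy of PSU $i$ to a copy of PSU $i'$. If the pairs differ, they use two distinct units on at least one side. Conditioning on the other side and using Assumption B bounds the probability by $C\eta^2$.

Suppose that they are the same pair $(x,x')$, and let $\epsilon=H^{-11/12}$. If $|\theta(x-x')|>\epsilon$, then one of $O(1/\epsilon)$ multiples of $\epsilon$ lies between $\theta x$ and $\theta x'$. Both values are within $F_\theta$-distance $\eta$ of that multiple. This has probability $O(\eta^2/\epsilon)$, and the same bound holds with $\theta'$ in place of $\theta$.

Otherwise, both $|\theta(x-x')|$ and $|\theta'(x-x')|$ are at most $\epsilon$. Given $x$, this confines $x'$ to a set of volume $O(\epsilon^2/|\theta-\theta'|)$.

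For $|\theta-\theta'|\ge H^{-3/4}$, all these probabilities are $O(\ell^2H^{-13/12})$. Hence (A.6) is $O(\ell^4H^{11/12})=o(H)$. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* **74**, 235–267.

Abadie, A. and Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. *Econometrica* **76**, 1537–1557.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* **84**, 781–807.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36**, 1584–1610.

Chen, J. and Shao, J. (2001). Jackknife variance estimation for nearest-neighbor imputation. *J. Amer. Statist. Assoc.* **96**, 260–269.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42**, 1957–1961.

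Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23**, 169–192.

Kim, J. K., Fuller, W. A. and Bell, W. R. (2011). Variance estimation for nearest neighbor imputation for US Census long form data. *Ann. Appl. Statist.* **5**, 824–842.

Krewski, D. and Rao, J. N. K. (1981). Inference from stratified samples: properties of the linearization, jackknife and balanced repeated replication methods. *Ann. Statist.* **9**, 1010–1019.

Lin, Z. and Han, F. (2024). On the consistency of bootstrap for matching estimators. arXiv:2410.23525.

McCarthy, P. J. (1969). Pseudo-replication: half samples. *Rev. Internat. Statist. Inst.* **37**, 239–264.

Nadeau, C. and Bengio, Y. (2003). Inference for the generalization error. *Machine Learning* **52**, 239–281.

Otsu, T. and Rai, Y. (2017). Bootstrap inference of matching estimators for average treatment effects. *J. Amer. Statist. Assoc.* **112**, 1720–1732.

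Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. *Ann. Appl. Probab.* **11**, 1005–1041.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031–2050.

Rao, J. N. K. and Shao, J. (1992). Jackknife variance estimation with survey data under hot deck imputation. *Biometrika* **79**, 811–822.

Saigo, H., Shao, J. and Sitter, R. R. (2001). A repeated half-sample bootstrap and balanced repeated replications for randomly imputed data. *Survey Methodology* **27**, 189–196.

Shao, J., Chen, Y. and Chen, Y. (1998). Balanced repeated replication for stratified multistage survey data under imputation. *J. Amer. Statist. Assoc.* **93**, 819–831.

Shao, J. and Sitter, R. R. (1996). Bootstrap for imputed survey data. *J. Amer. Statist. Assoc.* **91**, 1278–1288.

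Shao, J. and Wang, H. (2008). Confidence intervals based on survey data with nearest neighbor imputation. *Statist. Sinica* **18**, 281–297.

Shao, J. and Wu, C. F. J. (1992). Asymptotic properties of the balanced repeated replication method for sample quantiles. *Ann. Statist.* **20**, 1571–1593.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595–620.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. Preprint.

Wang, Q. and Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica* **24**, 1117–1141.

Yang, S. and Kim, J. K. (2019). Nearest neighbor imputation for general parameter estimation in survey sampling. In *The Econometrics of Complex Survey Data*, Advances in Econometrics **39**. Emerald.

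Yang, S. and Kim, J. K. (2020). Asymptotic theory and inference of predictive mean matching imputation using a superpopulation model framework. *Scand. J. Statist.* **47**, 839–861.
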